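# A Sharp Speed Limit for QP Based and Other Loss Weights in Linearized PINN Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-Informed Neural Networks (PINNs) are often trained with a time-varying weight between a physics loss and a data loss. The quadratic program based gradient descent (QPGD) of Williams, Leon and Scheinker chooses this weight so that the data loss, once below the noise level, stays there. We determine how much any other weight can gain. We study gradient flow toward an identifiable solution, for models linear in their parameters and, locally, for smooth nonlinear models. Let $\mu$ be the least curvature of the physics loss in the directions that the sensors do not see. With a large enough gain, QPGD reduces an error $s$ to the order of the noise level $\delta\ll s$ in worst-case time $(1+o(1))\mu^{-1}\log(s/\delta)$. To leading order, no constant weight and no feasibility-preserving rule is faster. No rule at all is faster than $(2-o(1))/\mu$. For every $\eta>0$ we construct a linear model on which a schedule that temporarily violates the constraint needs time at most $(2+\eta)/\mu$, however small the noise. Thus the logarithm can be removed, and the constant 2 is sharp. Two sensors can be enough to remove the logarithm, while one never is. For the linearized flow we find the exact trade-off between time, accuracy and the size of the detour.

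## 1. Introduction

PINNs (Raissi et al., 2019) fit a network to measurements and to a partial differential equation (PDE) at once, and the relative weight of the two losses affects how training proceeds. Williams et al. (2024) treat this weight as a control input. They minimize the physics loss subject to a noise-level bound on the data loss, and compute the weight from a quadratic program (QP). Their theorem concerns asymptotic convergence and gives no rate. This leaves open whether a different controller, acting through the same scalar weight, could train much faster.

We answer this question for linear models, and locally for nonlinear ones. To leading order in the ratio of the initial error $s$ to the noise level $\delta$, QPGD with a large enough gain is optimal among rules that preserve feasibility. Giving up feasibility can shorten training by a factor of at most $(\frac12+o(1))\log(s/\delta)$, and we construct models that approach this factor. The lower bounds hold model by model, even for weights that are arbitrarily large and chosen with full knowledge of the problem. As a case study, we give a model with three parameters and two sensors whose training time stays bounded as the noise vanishes.

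The QP weight comes from control barrier functions (Ames et al., 2017). In continuous time it gives the one-constraint case of the safe gradient flow (Allibhoy and Cortés, 2024), which is known to be contracting for suitable strongly monotone problems on polyhedra (Allibhoy and Cortés, 2023). Gong et al. (2021) use a closely related weight. These works analyze particular rules, whereas we optimize over all rules.

In machine learning, weights are adapted using gradient statistics (Chen et al., 2018; Wang et al., 2021) or loss histories (Bischof and Kraus, 2021). Our lower bounds cover such schemes when they balance our two losses with plain gradient flow, with time normalized so that the physics loss has unit weight. The closest analysis is that of De Ryck et al. (2024). They linearize PINN training, obtain an $O(\kappa\log(1/\varepsilon))$ iteration bound in terms of a condition number $\kappa$, and tune a constant weight to reduce $\kappa$. On our examples a varying weight turns this product into a sum. We know of no earlier sharp bound over all time-varying weights.

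Several ideas in the proofs come from other fields. Bounding speed by dissipation is familiar in thermodynamics (Shiraishi et al., 2018), and our optimal profile is a taut string, as in transmission scheduling (Zafer and Modiano, 2009). Positivity is known to limit the benefit of time-varying coefficients (Hutson et al., 2001). Our construction rotates a vector by many small projections (Aharonov and Vardi, 1980). It simulates many projections with few operators, in the spirit of Paszkiewicz (2012) and Kopecká and Müller (2014).

## 2. Problem Statement and Intuition

Let $f:\mathbb R^n\to\mathbb R$ be the physics loss, and let $h:\mathbb R^n\to\mathbb R^N$ give the predictions at $N$ sensors. We place the true parameter at the origin and normalize $h(0)=0$, so the data vector $y$ is the measurement noise. The training problem is

$$\min_\theta f(\theta)\quad\text{subject to}\quad g(\theta):=\tfrac12\big(\|h(\theta)-y\|^2-\delta^2\big)\le0. \tag{1}$$

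A *weight* is any locally integrable function $\alpha(t)\ge0$. It defines the flow

$$\dot\theta=-\nabla f(\theta)-\alpha(t)\nabla g(\theta). \tag{2}$$

A *rule* assigns a weight to each initial point and data vector. It is *safe* if trajectories that start in $\{g\le0\}$ remain there. In continuous time, QPGD with gain $c>0$ is the safe rule

$$\alpha=\frac{\max\{cg-\nabla f^T\nabla g,\,0\}}{\|\nabla g\|^2},\qquad \alpha=0\ \text{ where }\nabla g=0. \tag{3}$$

Put $A=\nabla^2f(0)$, $C=Dh(0)$ and $B=C^TC$. We call the model *linear* if $f(\theta)=\frac12\theta^TA\theta$ and $h(\theta)=C\theta$. This is the case when only the last layer is trained on a linear PDE. Without noise, the linearization of (2) is

$$\dot x=-(A+\alpha(t)B)x,\qquad x(t)=\Phi(t)x(0). \tag{4}$$

The relevant time scale is set by

$$\mu=\min\{v^TAv:\ Cv=0,\ \|v\|=1\}. \tag{5}$$

Throughout, $v$ denotes a minimizer. It is the error that the physics loss penalizes least among those the sensors cannot detect.

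To see what a weight might achieve, start (4) at $v$ and write $z=v^Tx$, $E=\|x\|^2$ and $H=A+\alpha B\succeq0$. Since $v^THv=\mu$ for every $\alpha$, the Cauchy–Schwarz inequality gives

$$\dot z^2=(v^THx)^2\le\mu\,x^THx=-\tfrac{\mu}{2}\dot E. \tag{6}$$

Moving at speed $-\dot z=\mu\sigma$ therefore costs at least $2\sigma$ units of $E$ per unit of $z$. On the line $\mathbb Rv$ we have $E=z^2$, which forces $\sigma\le z$ and allows only exponential decay.

Off the line, $E-z^2$ acts as a reserve. A trajectory can move slowly at first and spend the reserve near the end. The constant choice $\sigma=1/2$ gives $E=z$, a semicircle that reaches the origin at time $2/\mu$. The difficulty is to follow such a path when the only input is a scalar that adds damping.

## 3. Speed Limit and Optimal Design

We make two assumptions.

**Assumption 1.** The functions $f$ and $h$ are $C^3$ near the origin, the origin is a local minimizer of $f$, and $\|y\|\le2\delta$.

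**Assumption 2.** The matrix $C$ has rank $N<n$, and $\mu>0$.

Assumption 1 gives $A\succeq0$ and allows the true parameter to be infeasible. Assumption 2 says that physics and data together identify the parameter. Unlike Williams et al. (2024), we do not assume that $g$ is radially unbounded, since this fails for linear models with $N<n$.

For $0\le\varepsilon<1$ and $\rho>0$, define

$$\tau(\varepsilon,\rho)=\frac{r}{\varepsilon+r}+\log\frac{1-r}{\varepsilon+r}+\frac{r}{1-r},\qquad r=\min\Big\{\rho,\frac{1-\varepsilon}{2}\Big\}. \tag{7}$$

We ask that $x(t)=\Phi(t)v$ reach accuracy $\varepsilon$ with a detour of size at most $\rho$:

$$v^Tx(T)\le\varepsilon,\qquad \max_{0\le t\le T}\operatorname{dist}(x(t),\mathbb Rv)\le\rho. \tag{8}$$

The main result is that $\tau$ is exactly the infimum of $\mu T$ over all models and weights.

**Theorem 1.** *Let $0\le\varepsilon<1$ and $\rho>0$.*

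*(i) Under Assumptions 1–2, every weight satisfying (8) has $\mu T\ge\tau(\varepsilon,\rho)$.*

*(ii) For every $\eta>0$ there is a linear model with $A\succ0$ and $\ker C=\mathbb Rv$, and a piecewise constant weight, for which both inequalities in (8) are strict and $\mu T<\tau(\varepsilon,\rho)+\eta$. If $\varepsilon>0$, one can also require $\|\Phi(T)\|<\varepsilon$.*

Proofs are in the appendix. As $\rho\to0$ the bound tends to $\log(1/\varepsilon)$. The choice $\rho=1$ is no restriction, because $\|x\|\le1$, and gives $2(1-\varepsilon)/(1+\varepsilon)$. When $\ker C=\mathbb Rv$, the detour is the distance from the parameters that fit the noise-free data. In general the two distances bound each other along a trajectory, up to a factor depending on the model (Proposition 2).

We now return to the noisy flow (2). The *training time* of a rule is the first time at which $\|\theta\|\le M\delta$, in the worst case over $\|\theta(0)\|\le s$. We fix the model and let $\xi=\delta/s\to0$. For nonlinear models we also require $s^2\le\delta$, so the result for them is local.

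**Theorem 2.** *Let Assumptions 1–2 hold. In this limit, the following statements hold uniformly in $y$, for each fixed $M$ that is sufficiently large in terms of the model and $c$.*

*(a) QPGD with any fixed $c>2\mu$ has training time at most $\mu^{-1}\log(s/\delta)$.*

*(b) Every safe rule and every constant weight has training time at least $(1-o(1))\mu^{-1}\log(s/\delta)$. If $N=1$, so does every rule.*

*(c) Every rule has training time at least $(2-o(1))/\mu$.*

*(d) For every $\eta>0$ there is a linear model on which training time at most $(2+\eta)/\mu$ is attained. There is also a linear model with $n=3$ and $N=2$ on which training time $O(1)$ is attained. In both cases the weight depends on $\xi$ but not on $\theta(0)$ or $y$.*

The initial point used in the lower bounds fits the data exactly. Part (b) therefore also applies if QPGD is preceded by pretraining until the constraint holds, as Williams et al. (2024) recommend.

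**On implementation:** The weights in (d) contain tall pulses, and tall pulses require small learning rates. The next result shows that the gain survives when the learning rate is fixed and the weights are limited accordingly. Consider a noise-free linear model and the update

$$\theta^{(t+1)}=\big(I-\gamma(A+\alpha_tB)\big)\theta^{(t)},\qquad\alpha_t\ge0,\quad\gamma\|A+\alpha_tB\|\le\tfrac12. \tag{9}$$

Put $\kappa=1/(\gamma\mu)$. We count the steps needed to reduce every initial error by a factor $\varepsilon\in(0,1/2]$.

**Theorem 3.** *Under Assumptions 1–2, a constant weight in (9) needs at least $(\kappa-1)\log(1/\varepsilon)$ steps. Every weight sequence needs at least*

$$\max\{\tfrac32(1-\varepsilon)^2\kappa,\ \log_2(1/\varepsilon)\}$$

*steps. For every $\eta>0$ there are a linear model and constants $K,\gamma^*>0$ such that $(2+\eta)\kappa+K\log(1/\varepsilon)$ steps suffice for all $\gamma<\gamma^*$ and all $\varepsilon\in(0,1/2]$.*

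## 4. Case Study: Three Parameters and Two Sensors

Let $w=(1,1,1)^T/\sqrt3$ and $u=(1,4,-5)^T/\sqrt{42}$, which are orthonormal. For large $L$, take

$$A=Lww^T+I-uu^T,\qquad C=\begin{pmatrix}0&1&0\\0&0&L\end{pmatrix}.$$

The physics loss vanishes along $u$, which plays the role of the unknown voltage in the capacitor problem of Williams et al. (2024). The sensors miss the direction $v=(1,0,0)^T$, and $\mu=L/3+41/42$.

We apply three phases. The limits below, as $L\to\infty$, follow from inequality (10) in the appendix.

| Weight | Duration | Limiting transition matrix | Limiting first coordinate, starting from $v$ |
|---|---|---|---|
| $0$ | $L^{-1/2}$ | $I-ww^T$ | $2/3$ |
| $L$ | $L^{-2}$ | $\operatorname{diag}(1,1,0)$ | $2/3$ |
| $0$ | $4$ | $uu^T+e^{-4}(I-uu^T-ww^T)$ | $(36e^{-4}-1)/63$ |

The first two phases send $v$ to $(2,-1,-1)^T/3$ and then to $(2,-1,0)^T/3$. The projections of this last vector onto $u$ and $w$ have first coordinates $-1/63$ and $1/9$, which gives the final entry.

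Since $e^4>36$, that entry is negative. Fix $L$ large enough that $v^T\Phi(T)v<0$. Then $v^T\Phi(t)v$ vanishes at some earlier time, when the error that was invisible lies entirely in the span of the sensors. A short pulse of large weight removes it. Proposition 4 makes this precise for all initial errors at once. QPGD on the same model needs time growing like $\log(s/\delta)$.

Every linear model, including this one, is a PINN for Laplace's equation with suitable fixed features. Write $A=D^TD$ and choose $n$ collocation points and $N$ sensors, all distinct and interior. Take smooth compactly supported features $\varphi_i$ with Laplacian $D_{ki}$ at collocation point $k$ and value $C_{ki}$ at sensor $k$. The model $\phi_{\rm TRUE}+\sum_i\theta_i\varphi_i$ then has residual $D\theta$, prediction error $C\theta$ and no boundary error.

## 5. Conclusion

For linear models, and locally for nonlinear ones, the QP weight has the best leading-order training time among safe rules. Other weights can save a logarithmic factor and no more, and doing so requires leaving the feasible set and having at least two sensors. The examples use widely separated scales and knowledge of the model, so they mark the limit of loss balancing and are not proposed as training methods. Momentum and preconditioning lie outside (2) and are not subject to these bounds. Our construction uses more sensors as $\eta\to0$, and the best constant for a fixed $N\ge2$ remains open.

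## Appendix

Let $\Pi$ be the orthogonal projection onto $\ker C$ and let $C^+=C^T(CC^T)^{-1}$. Then $\Pi+C^+C=I$ and $\Pi Av=\mu v$. The letter $K$ denotes constants depending only on the model and, where they appear, on $c$ and $M$. All transition matrices of (4) have norm at most one. For symmetric $H,H'\succeq0$, Duhamel's formula gives

$$\|e^{-t(H+H')}-e^{-tH}\|\le t\|H'\|. \tag{10}$$

**Proposition 1 (Linearization Uniform in the Weight).** *In the setting of Theorem 2, let $\xi$ be small and $\|\theta(0)\|\le s$. Put $d=h(\theta)-y$ and $x=\Pi\theta+C^+d$. For every weight, on the interval $[0,\xi^{-1/2}]$ we have $\|\theta\|<2s$, $\|x-\theta\|\le K\delta$, and*

$$\dot x=-(A+\alpha B)x+e,\qquad\int_{t_1}^{t_2}\|e\|\,dt\le K(1+t_2-t_1)\delta.$$

*Moreover, $\|\theta(t)-\Phi(t)\theta(0)\|\le K(1+t)\delta$.*

*Proof.* We argue up to the first time that $\|\theta\|=2s$. We have $Cx=d$ and $x-\theta=C^+(h(\theta)-C\theta-y)=O(\delta)$. For a linear model $e=-AC^+y$, and the integral bound follows.

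For a nonlinear model, $s^2\le\delta$ implies $s\le\xi$, so $s$ is small. With $J=Dh(\theta)=C+O(s)$,

$$\dot x=-\big(I+C^+(J-C)\big)(\nabla f+\alpha J^Td).$$

Since $\nabla f=Ax+O(\delta)$ and $C^Td=Bx$, this gives $\|e\|\le K\delta+Ks\,\alpha\|d\|$. Also $\dot d=-J\nabla f-\alpha JJ^Td$, and $JJ^T$ is uniformly positive definite. Hence, almost everywhere,

$$\tfrac{d}{dt}\|d\|\le Ks-K^{-1}\alpha\|d\|.$$

Integrating and using $\|d\|\le Ks$ gives $\int_{t_1}^{t_2}\alpha\|d\|\,dt\le Ks(1+t_2-t_1)$. The bound on $e$ follows from $s^2\le\delta$.

In both cases, variation of constants gives the last estimate. For $t\le\xi^{-1/2}$ its right side is less than $s$, so $\|\theta\|$ cannot reach $2s$. ∎

**Proposition 2 (Weights That Gain Nothing).** *Let $x(t)=\Phi(t)v$.*

*(i) If $\operatorname{dist}(x,\ker C)\le\rho$ on $[0,t]$, then $\|x(t)-e^{-\mu t}v\|\le(1+\|A\|/\mu)\rho$.*

*(ii) If the weight is constant, or if $N=1$, then $v^Tx(t)\ge e^{-\mu t}$.*

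*Proof.* For (i), apply variation of constants to $\Pi\dot x=-\Pi A\Pi x-\Pi A(I-\Pi)x$. The matrix $\Pi A\Pi$ is at least $\mu I$ on $\ker C$, so $\|\Pi x-e^{-\mu t}v\|\le\|A\|\rho/\mu$.

For a constant weight, Jensen's inequality gives $v^Te^{-tH}v\ge e^{-tv^THv}=e^{-\mu t}$.

For $N=1$, let $e_0=C^T/\|C\|$. Complete it with orthonormal eigenvectors $e_1=\pm v,e_2,\dots,e_{n-1}$ of $\Pi A\Pi$ on $\ker C$, with signs chosen so that $e_0^TAe_j\le0$. In this basis, $-(A+\alpha B)$ has nonnegative off-diagonal entries for every $\alpha$. The solution from $e_1$ therefore stays in the nonnegative orthant and satisfies $\dot x_1\ge-\mu x_1$. Finally, $v^T\Phi v=e_1^T\Phi e_1$. ∎

**Proposition 3 (One Weight Simulates Many Projections).** *In $\mathbb R^3$, let $v=(1,0,0)^T$ and $w=(1,R,0)^T$, and let $u_1,\dots,u_k$ be unit vectors orthogonal to $v$. Suppose a path starts at $v$ and follows $\dot x=-ww^Tx$ for total time $T$, interrupted by the jumps $x\mapsto(I-u_ju_j^T)x$, $j=1,\dots,k$. Suppose it satisfies (8) strictly. Then for every $\eta>0$ there is a linear model with $A\succ0$, $\ker C=\mathbb Rv$ and $\mu=1$ in which a piecewise constant weight satisfies (8) strictly at a time less than $T+\eta$.*

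*Proof.* Write $x=(z,q)$ with $q\in\mathbb R^2$. Add coordinates $\zeta\in\mathbb R^k$, put $X=(x,\zeta)$, and identify $v$ with $(v,0)$. For positive parameters $L,\lambda,\nu$, define

$$\begin{aligned}X^TAX&=(w^Tx)^2+\sum_{j=1}^kL^j\big(u_j^Tx-\zeta_j/\lambda\big)^2+\nu\|q\|^2,\\ \|CX\|^2&=\sum_{j=1}^kL^{-j}(\zeta_j/\lambda)^2+\nu\|q\|^2,\end{aligned}$$

with one sensor for each coordinate other than $z$. Then $A\succ0$, $\ker C=\mathbb Rv$ and $\mu=1$. We choose $L$ first, then $\lambda$, then $\nu$.

For now set $\nu=0$ and $\chi_j=\zeta_j/\lambda$. Equation (4) becomes

$$\dot x=-ww^Tx-\sum_jL^j(u_j^Tx-\chi_j)u_j,\qquad\lambda^2\dot\chi_j=L^j(u_j^Tx-\chi_j)-\alpha L^{-j}\chi_j.$$

Starting from $v$ we have $\|x\|\le1$, and the second equation then keeps $|\chi_j|\le1$. Solving it for $\chi_j$ and substituting gives

$$\dot x=-\Big(ww^T+\sum_j\omega_j(\alpha)u_ju_j^T\Big)x-\lambda^2\sum_j\frac{L^{2j}}{L^{2j}+\alpha}\dot\chi_ju_j,\qquad\omega_j(\alpha)=\frac{\alpha L^j}{L^{2j}+\alpha}. \tag{11}$$

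*Choice of $L$.* Consider (11) without its last sum. At $\alpha=0$ it is $\dot x=-ww^Tx$. At $\alpha=L^{2i}$ we have $\omega_i=L^i/2$ and $\omega_j\le L^{i-1}$ for $j\ne i$. Replace jump $i$ by the weight $L^{2i}$, held for time $L^{1/2-i}$, and use weight zero otherwise.

By (10), the transition matrix throughout this pulse is within $O(L^{-1/2})$ of $\exp(-tL^iu_iu_i^T/2)$. The latter does not increase the distance from $\mathbb Rv$, and at the end of the pulse it tends to $I-u_iu_i^T$. So for large $L$ the reduced system satisfies (8) strictly, and the pulses add time less than $\eta$. Fix this $L$ and this weight.

*Choice of $\lambda$.* The weight has finitely many pieces and $|\chi_j|\le1$. The integral over $[0,t]$ of the last term of (11) is therefore $O(\lambda^2)$, uniformly in $t$. By Gronwall's inequality, $x$ converges uniformly to the reduced trajectory as $\lambda\to0$. Also $|\zeta_j|\le\lambda$. Hence (8) holds strictly for $X$ when $\lambda$ is small.

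*Choice of $\nu$.* With everything else fixed, the trajectory depends continuously on $\nu$, so (8) remains strict for small $\nu>0$. ∎

**Proposition 4 (Removing the Visible Error).** *Let $\ker C=\mathbb Rv$ and $\beta=v^T\Phi(T)v$. Add a pulse of height $l^2$ and length $1/l$ before and after the weight. As $l\to\infty$, the transition matrix tends to $\beta vv^T$, and the detour in (8) grows by at most $o(1)$. In particular, if $\beta<0$, then for every $\xi>0$ some weight has $\|\Phi(T)\|\le\xi$.*

*Proof.* By (10), the transition matrix during a pulse is within $\|A\|/l$ of $e^{-tl^2B}$. This matrix fixes $v$ and does not increase the distance from $\mathbb Rv$. At the end of the pulse it equals $e^{-lB}$, which tends to $vv^T$. This proves the first two claims.

If $\beta<0$, stop the original weight at a time $t_0<T$ with $v^T\Phi(t_0)v=0$. Add the pulses with $l$ large, and use weight zero for the remaining time. ∎

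**Proof of Theorem 1(i).** Rescale time so that $\mu=1$, and shorten the interval so that $T$ is the first time with $z=\varepsilon$. Put $a=\varepsilon+r$ and $b=1-r$, so $0<a\le b$. Let $\sigma(z)$ be the point of $[a,b]$ nearest to $z$. Then

$$\tau(\varepsilon,\rho)=\int_\varepsilon^1\frac{dz}{\sigma(z)}.$$

Since $z$ need not be monotone, we use the running minimum $m(t)=\min_{[0,t]}z$. It is Lipschitz, because $\dot z=-v^TAx$ is bounded. At almost every time, either $\dot m=0$, or $m=z$ and $\dot m=\dot z$. Thus (6) gives $\dot m^2\le-\dot E/2$.

Let $Q=E-m^2$. Then $Q(0)=0$ and $Q(T)\ge0$. By (8), $Q\le\rho^2$ almost everywhere on $\{\dot m\ne0\}$. Write $\sigma=\sigma(m(t))$ and $\psi=1/(2\sigma^2)$. From $(1+\dot m/\sigma)^2\ge0$ we obtain

$$1\ \ge\ -\frac{2\dot m}{\sigma}+\frac{\dot E}{2\sigma^2}\ =\ -\dot m\Big(\frac1\sigma+\frac{\sigma-m}{\sigma^2}\Big)+\psi\dot Q. \tag{12}$$

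The integral over $[0,T]$ of the first term on the right is

$$\int_\varepsilon^1\Big(\frac1{\sigma(z)}+\frac{\sigma(z)-z}{\sigma(z)^2}\Big)dz=\tau(\varepsilon,\rho)+\frac{r^2}{2}\Big(\frac1{a^2}-\frac1{b^2}\Big).$$

The function $\psi$ is nondecreasing from $1/(2b^2)$ to $1/(2a^2)$, and $\dot\psi=0$ wherever $\dot m=0$. Integration by parts gives

$$\int_0^T\psi\dot Q\,dt=\psi(T)Q(T)-\int_0^TQ\dot\psi\,dt\ \ge\ -\frac{\rho^2}{2}\Big(\frac1{a^2}-\frac1{b^2}\Big).$$

Either $r=\rho$ or $a=b$. In both cases the correction terms cancel, and integrating (12) gives $T\ge\tau(\varepsilon,\rho)$. ∎

**Proof of Theorem 1(ii).** We build a path to which Proposition 3 applies.

**Step 1: the profile.** Decrease $r$ slightly, so that $0<r<\min\{\rho,(1-\varepsilon)/2\}$, and put $b=1-r$. Choose $a\in(\varepsilon,\varepsilon+r)$ and $z_*\in(a-r,\varepsilon)$. Define $\sigma$ from $[a,b]$ as before. If $r$ is close to its original value and $a$ is close to $\varepsilon+r$, then

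$$\int_{z_*}^1\frac{dz}{\sigma(z)}<\tau(\varepsilon,\rho)+\eta. \tag{13}$$

On $[a-r,1]$ define $p(z)=\sqrt{r^2-(z-\sigma(z))^2}$. Its graph is two quarter circles joined by a horizontal segment. The function $p$ is concave, at most $r$, and positive on $[z_*,1)$. It satisfies

$$\tfrac12\tfrac{d}{dz}\big(z^2+p(z)^2\big)=\sigma(z). \tag{14}$$

**Step 2: a polygon.** Take $R\ge\max\{1,p'(z_*)\}$. Put $z_0=1$ and $z_1=1-2r/(1+R^2)$, so that $p(z_1)=R(1-z_1)$. Concavity gives $|p'|\le R$ on $[z_*,z_1]$. Divide this interval by points $z_1>z_2>\dots$ with equal spacing $\Delta$, ending at $z_*$. For small $\Delta$ and $j\ge1$,

$$|p(z_j)-p(z_{j+1})|\le R\Delta\le p(z_j)+p(z_{j+1}).$$

We can therefore choose successive points $q_j\in\mathbb R^2$, starting from $q_0=0$, with

$$\|q_j\|=p(z_j),\qquad\|q_j-q_{j+1}\|=R(z_j-z_{j+1}).$$

Let $x_j=(z_j,q_j)$ and $w_j=(x_j-x_{j+1})/(z_j-z_{j+1})$. The polygon with vertices $x_j$ starts at $v=(1,0,0)^T$, stays within distance $r$ of $\mathbb Rv$, and ends at $z=z_*<\varepsilon$.

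The flow $\dot x=-w_jw_j^Tx$ moves along edge $j$ with $-\dot z=w_j^Tx$. On the first edge this speed is at least $1-2r>0$, so that edge takes time $O(R^{-2})$. At the midpoint of any later edge, (14) shows that the speed is

$$\frac{\|x_j\|^2-\|x_{j+1}\|^2}{2\Delta}=\frac1\Delta\int_{z_{j+1}}^{z_j}\sigma(z)\,dz\ \ge\ a.$$

Along the edge, the speed differs from this value by at most $\Delta(1+R^2)/2$. As $\Delta\to0$, the total time on these edges therefore tends to $\int_{z_*}^{z_1}dz/\sigma$. Choosing $R$ large and then $\Delta$ small, (13) shows that the polygon is traversed in time less than $\tau+\eta$.

**Step 3: projections.** Each $w_j$ has first coordinate 1 and a remaining part of norm $R$. Hence $U_jw_j=w=(1,R,0)^T$ for a rotation $U_j$ about $v$. Replace $x$ by $U_jx$ on edge $j$. The new path follows $\dot x=-ww^Tx$, interrupted by finitely many rotations about $v$.

Consider the rotation of a given $q\in\mathbb R^2$ through an angle $\vartheta$. Project $q$ successively onto $l$ lines, each turned by $\vartheta/l$ from the preceding direction. The result is the rotated vector times $\cos^l(\vartheta/l)$, and this factor tends to 1. On $\mathbb R^3$, each projection has the form $I-uu^T$ with $u\perp v$, and does not increase the distance from $\mathbb Rv$.

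Replace each rotation by the projections designed for the vector on which it acts in the exact path. All maps are nonexpansive, so the errors at most add. For large $l$, the resulting path satisfies (8) strictly and has the same duration. Proposition 3 now gives the model and the weight.

Finally, if $\varepsilon>0$, stop the weight when $v^Tx\in(0,\varepsilon)$ and apply Proposition 4. This gives $\|\Phi(T)\|<\varepsilon$ and preserves the other strict inequalities. ∎

**Proof of Theorem 2.**

**Part (a).** In the region $\|\theta\|<2s$, the gradient $\nabla g=Dh^Td$ vanishes only where $d=0$. There $g=-\delta^2/2$, so the numerator of (3) vanishes nearby. Thus (3) is locally Lipschitz, and it gives $\dot g\le-cg$. Consequently

$$\|d(t)\|\le\delta+Kse^{-ct/2}.$$

With $x$ as in Proposition 1, we have $\Pi\dot x=-\Pi A\Pi x-\Pi AC^+d+\Pi e$. Apply variation of constants, bounding the integral of $e$ on each unit interval. Since $c>2\mu$, this gives $\|\theta(t)\|\le K(se^{-\mu t}+\delta)$ for $t\le\xi^{-1/2}$. At $t=\mu^{-1}\log(1/\xi)$ the right side is $2K\delta$.

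**Parts (b) and (c).** The map $\theta\mapsto\Pi\theta+C^+h(\theta)$ has derivative $I$ at the origin, and is the identity for a linear model. So there is an initial point with $\Pi\theta(0)=sv/2$ and $h(\theta(0))=y$. It is feasible and equals $sv/2+O(\delta)$, so its norm is at most $s$.

Suppose $\|\theta(T)\|\le M\delta$ for some $T\le\mu^{-1}\log(1/\xi)$, since otherwise there is nothing to prove. Proposition 1 gives

$$\|\Phi(t)v-2\theta(t)/s\|\le K\xi\log(1/\xi)\qquad(0\le t\le T).$$

In particular, $\|\Phi(T)v\|\le\varepsilon$ for some $\varepsilon=O(\xi\log(1/\xi))$. Theorem 1(i) with $\rho=1$ gives $\mu T\ge2(1-\varepsilon)/(1+\varepsilon)$, which proves (c).

A safe rule keeps $\|h(\theta)\|\le3\delta$, so $\|C\theta\|\le K\delta$. Then $\Phi(t)v$ stays within $O(\xi\log(1/\xi))$ of $\ker C$, and Proposition 2(i) gives $e^{-\mu T}=O(\xi\log(1/\xi))$. For a constant weight or $N=1$, Proposition 2(ii) gives the same bound. Taking logarithms proves (b).

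**Part (d).** Theorem 1(ii) with $\varepsilon=0$ and $\rho=1$ gives a model with $\ker C=\mathbb Rv$, $v^T\Phi(T)v<0$ and $\mu T<2+\eta$. By Proposition 4, some weight has $\|\Phi(T)\|\le\xi$. Proposition 1 then gives

$$\|\theta(T)\|\le\xi s+K(1+T)\delta\le M\delta.$$

The same argument applies to the model of Section 4. ∎

**Proof of Theorem 3.** Start (9) at $v$, and suppose the error is at most $\varepsilon$ after $k$ steps. For a constant weight, Jensen's inequality gives $\varepsilon\ge(1-1/\kappa)^k$, so $k\ge(\kappa-1)\log(1/\varepsilon)$.

For a general sequence, each step reduces the norm by a factor of at most 2, so $k\ge\log_2(1/\varepsilon)$. Writing $H=A+\alpha_tB$, the changes in $z=v^T\theta$ and $E=\|\theta\|^2$ over one step satisfy

$$(\Delta z)^2\le\gamma^2\mu\,\theta^TH\theta,\qquad-\Delta E\ge\tfrac32\gamma\,\theta^TH\theta.$$

Hence $(1-\varepsilon)^2\le k\sum(\Delta z)^2\le2k/(3\kappa)$, which completes the lower bounds.

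For the upper bound, take the model and the weight $\alpha$ on $[0,T]$ from Theorem 1(ii), with accuracy $0$ and $\rho=1$. The constant weight $1/(4\gamma\|B\|)$ has update matrix $G=I-\gamma A-B/(4\|B\|)$. As $\gamma\to0$, a top unit eigenvector $\bar v$ of $G$ tends to $v$. The other eigenvalues lie in $[1/2,\beta]$ for some $\beta<1$ independent of $\gamma$.

For $\lambda\in[0,1]$, let $\Psi(\lambda)$ be the product of the $\lfloor T/\gamma\rfloor$ update matrices with weights $\lambda\alpha(t\gamma)$. For small $\gamma$, all these weights satisfy (9), as does the weight defining $G$. Euler's method converges, so $\bar v^T\Psi(1)\bar v<0$ for small $\gamma$. On the other hand, $\Psi(0)$ is positive definite. Thus $\bar v^T\Psi(\lambda)\bar v=0$ for some $\lambda$.

The matrix $G^j$ is a multiple of $\bar v\bar v^T$, with coefficient at most one, plus a remainder of norm at most $\beta^j$. Therefore

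$$\|G^j\Psi(\lambda)G^j\|\le2\beta^j.$$

Taking $j=\lceil\log(2/\varepsilon)/\log(1/\beta)\rceil$ uses at most $(2+\eta)\kappa+K\log(1/\varepsilon)$ steps. ∎

## References

Y. Aharonov and M. Vardi. Meaning of an individual "Feynman path". *Physical Review D*, 21:2235, 1980.

A. Allibhoy and J. Cortés. Anytime solvers for variational inequalities: the (recursive) safe monotone flows. arXiv:2311.09527, 2023.

A. Allibhoy and J. Cortés. Control barrier function-based design of gradient flows for constrained nonlinear programming. *IEEE Transactions on Automatic Control*, 69(6), 2024.

A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Transactions on Automatic Control*, 62(8):3861–3876, 2017.

R. Bischof and M. Kraus. Multi-objective loss balancing for physics-informed deep learning. arXiv:2110.09813, 2021.

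Z. Chen, V. Badrinarayanan, C.-Y. Lee, and A. Rabinovich. GradNorm: Gradient normalization for adaptive loss balancing in deep multitask networks. In *ICML*, 2018.

T. De Ryck, F. Bonnet, S. Mishra, and E. de Bézenac. An operator preconditioning perspective on training in physics-informed machine learning. In *ICLR*, 2024. arXiv:2310.05801.

C. Gong, X. Liu, and Q. Liu. Automatic and harmless regularization with constrained and lexicographic optimization: A dynamic barrier approach. In *NeurIPS*, 2021.

V. Hutson, W. Shen, and G. T. Vickers. Estimates for the principal spectrum point for certain time-dependent parabolic operators. *Proceedings of the American Mathematical Society*, 129:1669–1679, 2001.

E. Kopecká and V. Müller. A product of three projections. *Studia Mathematica*, 223:175–186, 2014.

A. Paszkiewicz. The Amemiya–Ando conjecture falls. arXiv:1203.3354, 2012.

M. Raissi, P. Perdikaris, and G. E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. *Journal of Computational Physics*, 378:686–707, 2019.

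N. Shiraishi, K. Funo, and K. Saito. Speed limit for classical stochastic processes. *Physical Review Letters*, 121:070601, 2018.

S. Wang, Y. Teng, and P. Perdikaris. Understanding and mitigating gradient flow pathologies in physics-informed neural networks. *SIAM Journal on Scientific Computing*, 43(5):A3055–A3081, 2021.

A. Williams, C. Leon, and A. Scheinker. QP based constrained optimization for reliable PINN training. arXiv:2412.13403, 2024.

M. A. Zafer and E. Modiano. A calculus approach to energy-efficient data transmission with quality-of-service constraints. *IEEE/ACM Transactions on Networking*, 17(3):898–911, 2009.
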